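\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Channel-Independent Lower Bound $n^{\Omega(N)}$ for the Number of BSCs in Most Polar Synthetic Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric binary-input channel is a random switching of binary symmetric channels (BSCs), and so is each synthetic channel of a polar code built on it. If the underlying channel has $n$ BSCs that are neither noiseless nor completely noisy, then, by a theorem of Jiao, Cheng, Tang and Xu, the number of BSCs in a synthetic channel of length $N$ is at most a polynomial of degree $N$ in $n$. We show that, for most indices, no choice of the underlying channel lowers this exponent by more than a constant factor. There is an absolute constant $C$ such that, for $0<\delta\leq 1/2$ and all but a fraction $\delta$ of the indices, every underlying channel with $n\geq1$ gives at least $\frac12(n+1)^{\delta^CN}$ BSCs. The crossover probabilities are arbitrary real numbers, and the exceptional indices do not depend on the channel. The factor $\delta^C$ cannot be replaced by one larger than $\delta$. The bound also holds for the number of likelihood ratios when the underlying channel is asymmetric.
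\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:} BIDMC; polar code; Arikan transformation; likelihood ratio profile; sum-product phenomenon; Weil height}

\section{Introduction}

A polar code \cite{Arikan} of length $N=2^k$ turns $N$ copies of a binary-input discrete memoryless channel (BIDMC) $W$ into synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$, and sends data over the reliable ones. The reliability of $A_\alpha(W)$ depends only on the distribution of its likelihood ratio. The number of distinct likelihood ratios therefore measures the size of an exact description of the channel after all equivalent outputs have been merged.

This number is commonly regarded as exponential in $N$ (cf.\ \cite{Mori}), and practical constructions replace the synthetic channels by approximations \cite{TV}. Work on exact descriptions has concentrated on making them smaller. Symmetries of the outputs were used for this purpose in \cite{Arikan} and \cite{WL}, and exact expressions for the Bhattacharyya parameters were derived in \cite{XWB}. The closest work to ours is that of Jiao, Cheng, Tang and Xu \cite{JCTX}. For a symmetric channel $W$, let $\phi(W)$ be the least number of binary symmetric channels (BSCs) of which $W$ is a random switching, up to equivalence. If $W$ consists of $n$ BSCs and the completely noisy channel, then \cite[Theorem~9]{JCTX} states that
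\begin{equation}\label{old}
\phi(A_\alpha(W))\leq \frac{2^{b(\alpha)}(2n)^{N}}{\varphi(\alpha)}+O_\alpha(n^{N-1}),
\end{equation}
where $b(\alpha)$ is the integer with binary expansion $\alpha$ and $\varphi(\alpha)$ is an explicit integer. It follows that, for large $n$, at least $\varphi(\alpha)/2$ outputs share a likelihood ratio on average.

The estimate (\ref{old}) accounts for coincidences that occur for all channels. It leaves open whether well-chosen crossover probabilities can produce far more of them. For $\alpha=0^k$ and $\alpha=1^k$ they can: a suitable geometric progression makes $\phi(A_\alpha(W))$ linear in $n$. For other indices this is a question of sum-product type, since the two Arikan transformations act as multiplications in two different coordinates. The unbounded expansion theorem of Bourgain and Chang \cite{BC} was extended to such pairs of group laws by Harrison, Mudgal and Schmidt \cite{HMS}, but these theorems do not give an exponent proportional to the number of variables. Product sets of rationals of bounded height are nearly as large as possible \cite{BKS}, with a loss that depends on the height. Moreover, number fields of large degree contain counterexamples to the real sum-product conjecture \cite{BSSZ}. A bound for all channels has to be uniform in both the height and the degree.

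In this paper we prove such a bound. Let $n\geq1$ be the number of BSCs in $W$ other than the noiseless and the completely noisy one. Theorem~\ref{main} gives an absolute constant $C$ such that, for $0<\delta\leq1/2$, all but $\delta 2^k$ indices $\alpha$ satisfy
\begin{equation}\label{new}
\tfrac12(n+1)^{\delta^CN}\leq\phi(A_\alpha(W))\leq (n+1)^{3N}\qquad\text{for every such }W.
\end{equation}
The new part is the lower bound. It shows that, for these indices, the degree in (\ref{old}) has the right order for every channel. It applies to fixed $N$ and growing $n$, which is the regime of (\ref{old}), and equally to any other relation between $n$ and $N$. Some indices must be excluded, and the exponent must depend on $\delta$ at least linearly (Theorem~\ref{sharp}).

The proof reduces to algebraic crossover probabilities, feeds random values into the polar tree, and shows that most multiplications lose very little entropy. A factor is first recovered from the product up to a number of small height. A congruence that was planted lower in the tree then removes this ambiguity. Several ingredients have known models. The separation of frequent from rare primes is used for integers with few prime factors in \cite{HRSZ} and \cite{ABP}. Part~4 of Lemma~\ref{rules} is a variant of the larger sieve \cite{Gallagher}. Lemma~\ref{split} combines the idea of fingerprints and containers \cite{KW} with the entropy argument for random observations in \cite{Montanari}. Lemma~\ref{gap} follows the method of Zagier \cite{Zagier}.

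Section~\ref{sec2} translates the problem into one about finite sets of algebraic numbers. Section~\ref{sec3} develops the estimates for heights and entropies. Section~\ref{sec4} proves the main theorem and examines its sharpness, and Section~\ref{sec5} concludes.

\section{Likelihood Ratios of Arikan Transformations}\label{sec2}

All channels have finite output alphabets and uniform inputs. Logarithms and entropies are natural unless a base is shown, and $\overline{\varepsilon}=1-\varepsilon$.

As in \cite{JCTX}, the \emph{likelihood ratio profile} $P_W(\varepsilon)$ of a BIDMC $W$ is the probability that the posterior probability of the input $0$ equals $\varepsilon$. Put
\[
D(W)=\{|2\varepsilon-1|:P_W(\varepsilon)>0\},\quad \phi(W)=|D(W)|,\quad n(W)=|D(W)\cap(0,1)|.
\]
For symmetric $W$ this agrees with the meaning of $\phi(W)$ in the introduction. For any $W$, the number of distinct likelihood ratios lies between $\phi(W)$ and $2\phi(W)$. We have $n(W)=0$ exactly when $W$ is equivalent to an erasure channel.

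Let $u_0+u_1$ and $u_1$ be sent over two independent copies of $W$, with outputs $y_0$ and $y_1$. The Arikan transformations are $A_0(W):u_0\mapsto(y_0,y_1)$ and $A_1(W):u_1\mapsto(y_0,y_1,u_0)$. For a word $\alpha$ and a bit $d$, let $A_{\alpha d}(W)=A_d(A_\alpha(W))$. Write
\[
x\oplus y=\frac{x+y}{1+xy},\qquad \psi(x)=\frac{1-x}{1+x}.
\]
Then $\psi$ is an involution that preserves $(0,1)$, and $\psi(x\oplus y)=\psi(x)\psi(y)$. Let $\psi_0$ be the identity and $\psi_1=\psi$. Bayes' rule (cf.\ \cite[Theorem~3]{JCTX}) gives
\begin{align}
D(A_0(W))&=\{xy:x,y\in D(W)\},\label{D0}\\
D(A_1(W))&=\{x\oplus y:x,y\in D(W)\}\cup\Big\{\frac{|x-y|}{1-xy}:x,y\in D(W),\,xy\neq1\Big\}.\label{D1}
\end{align}
Hence $2\phi(A_d(W))\leq(2\phi(W))^2$, and so
\begin{equation}\label{upper}
2\phi(A_\alpha(W))\leq(2\phi(W))^{2^k}\quad\text{for }\alpha\in\{0,1\}^k.
\end{equation}

For the lower bound we keep only some of these values. For a finite set $T\subset[0,1)$, let $T^+=T\setminus\{0\}$ and
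\[
A_0(T)=\{xy:x,y\in T\},\qquad A_1(T)=\{x\oplus y:x,y\in T\}\cup\{0\},
\]
and define $A_\alpha(T)$ by iteration.

\begin{lemma}\label{sets}
Let $T\subset[0,1)$ be finite with $T^+\neq\emptyset$, and let $d\in\{0,1\}$.
\begin{enumerate}
\item $|A_d(T)^+|\geq2|T^+|-1$.
\item If $0\in T$, then $0\in A_d(T)$, $T\subseteq A_1(T)$ and $|A_d(T)|\leq|T|^2$.
\item Every product of $2^l$ elements of $\psi_d(T^+)$ lies in $\psi_d(A_{d^l}(T)^+)$.
\item For every word $\alpha$ and every BIDMC $W$ with $n(W)=n\geq1$, there is a set $T'\subset(0,1)$ of $n$ algebraic numbers with $\phi(A_\alpha(W))\geq|A_\alpha(T')|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because both operations are strictly increasing in each variable on $(0,1)$. Parts 2 and 3 follow from $x\oplus0=x$ and $\psi(x\oplus y)=\psi(x)\psi(y)$.

For part 4, let $x_1<\cdots<x_n$ be the elements of $D(W)\cap(0,1)$. By (\ref{D0}) and (\ref{D1}), $D(A_\alpha(W))$ contains $A_\alpha(\{x_1,\ldots,x_n\})$. This set consists of the values at $(x_1,\ldots,x_n)$ of a finite list of rational functions over $\mathbb{Q}$. The list depends only on $\alpha$ and $n$, and its members have no poles on $(0,1)^n$. Consider the system formed by $0<x_1<\cdots<x_n<1$ and all equalities that hold between these values. It has a real solution, so by the Tarski--Seidenberg principle \cite{BCR} it has a solution in the real closed field of real algebraic numbers. This solution gives $T'$.
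\end{proof}

\section{Products of Random Algebraic Numbers}\label{sec3}

\subsection{Heights}

Let $K\subset\mathbb{R}$ be a number field. At a place $v$ of $K$, let $|\cdot|_v$ be the absolute value that extends the usual or a $p$-adic absolute value of $\mathbb{Q}$. \emph{In every sum $\sum_v$ over the places, the term of $v$ carries the weight $[K_v:\mathbb{Q}_v]/[K:\mathbb{Q}]$.} The archimedean places then have total weight $1$, and the product formula reads $\sum_v\log|x|_v=0$ for $x\in K^*$ (see \cite[Chapter~1]{BG}). For $x\in K^*$ put
\[
\lambda_v(x)=\big|\log|x|_v\big|,\qquad \mu_v(x)=\log^+\frac{\max\{1,|x|_v\}}{|1-x|_v},\qquad c_v=\lambda_v(2),
\]
with $\mu_v(1)=\infty$. Thus $\mu_v(x)=\mu_v(1/x)$ measures how close $x$ is to $1$, and $\sum_vc_v=2\log2$. The Weil height
\[
h(x)=\sum_v\log^+|x|_v=\sum_v\log^+|1/x|_v=\frac12\sum_v\lambda_v(x)
\]
does not depend on $K$. It satisfies $h(xy)\leq h(x)+h(y)$ and $h(x^2)=2h(x)$. For $x\neq0,\pm1$ we have $h(\psi(x))=\sum_v\log\max\{|1-x|_v,|1+x|_v\}\leq h(x)+\log2$. Since $\psi$ is an involution, it follows that, for $x,y\in K\cap(0,1)$,
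\begin{equation}\label{hplus}
h(x\oplus y)\leq h(x)+h(y)+3\log2,\qquad h(x\oplus x)\geq2h(x)-3\log2.
\end{equation}

\begin{lemma}\label{local}
For $x,y\in K^*$ we have
\begin{gather}
\mu_v(xy)\geq\min\{\mu_v(x),\mu_v(y)\}-2c_v,\label{L1}\\
\sum_v\mu_v(x)\leq h(x)+\log2\quad\text{if }x\neq1.\label{L2}
\end{gather}
If moreover $x,y\neq\pm1$, then
\begin{gather}
\mu_v(\psi(x))\geq\log|1/x|_v-c_v,\label{L3}\\
\lambda_v(\psi(x))\leq\mu_v(x)+\mu_v(-x)+c_v,\label{L4}\\
\mu_v(\psi(x)/\psi(y))\leq\mu_v(x/y)+\lambda_v(x)+c_v.\label{L5}
\end{gather}
\end{lemma}
\begin{proof}
We omit the subscript of $|\cdot|_v$. For (\ref{L1}), let $\eta=\exp(-\min\{\mu_v(x),\mu_v(y)\})$. At a finite place we may assume $\eta<1$. Then $|x|=|y|=1$ and $|1-xy|=|(1-x)+x(1-y)|\leq\eta$. At an archimedean place we may assume $\eta\leq1/2$. Then $|x|\leq2$ and
\[
|1-xy|\leq\eta\max\{1,|x|\}+\eta\max\{|x|,|xy|\}\leq4\eta\max\{1,|xy|\}.
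\]
The fraction in the definition of $\mu_v$ is at least $1$ at finite places and at least $1/2$ at the others. So (\ref{L2}) follows from the product formula.

Next, $\mu_v(\psi(x))=\log^+(\max\{|1-x|,|1+x|\}/|2x|)$. The maximum is at least $|2|$ at finite places and at least $1$ at the others, which gives (\ref{L3}). Applying (\ref{L3}) to $\psi(x)$ and to $\psi(-x)=1/\psi(x)$ gives (\ref{L4}). Finally, for $x\neq y$,
\begin{align*}
\frac{\max\{|\psi(x)|,|\psi(y)|\}}{|\psi(x)-\psi(y)|}
&=\frac{\max\{|1-x||1+y|,|1+x||1-y|\}}{|2||x-y|}\\
&\leq e^{c_v}\frac{\max\{1,|x|\}\max\{1,|y|\}}{|x-y|}
\leq e^{c_v+\lambda_v(x)}\frac{\max\{|x|,|y|\}}{|x-y|},
\end{align*}
which is (\ref{L5}).
\end{proof}

\begin{lemma}\label{gap}
There is an absolute constant $\eta_0>0$ such that every algebraic $x\in(0,1)$ satisfies $\max\{h(x),h(x\oplus x)\}\geq\eta_0$.
\end{lemma}
\begin{proof}
The function $f(z)=\big|\log|z|\big|+\big|\log|2z/(1+z^2)|\big|$ is continuous from $\mathbb{C}$ to $[0,\infty]$ and vanishes only at $\pm1$. There is a constant $B\geq5$ with $Bf(z)\geq1+\log|1-z^2|$ on $\mathbb{C}$. Indeed, this is immediate when $|1-z^2|<1/e$ or $|z|>2$, and $f$ has a positive minimum on the remaining compact set. At a finite place we have $B\lambda_v(x)\geq\log|1-x^2|_v$. Summing over all places and applying the product formula to $1-x^2$, we get $2B(h(x)+h(x\oplus x))\geq1$.
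\end{proof}

\subsection{Sparse and Scattered Random Variables}

Random elements of $K^*$ will always take finitely many values. We call such an element $X$ \emph{$(a,\theta)$-sparse} if there are numbers $a_v\geq0$ with $\sum_va_v\leq a$ and
\[
\E\min\{\lambda_v(X),t\}\leq a_v+\theta t\quad\text{for all }v\text{ and all }t\geq0.
\]
Informally, apart from a part of height about $a$, each prime occurs in $X$ with probability at most $\theta$. We call $X$ \emph{$(a,\theta)$-scattered} if there are numbers $a_v\geq0$ with $\sum_va_v\leq a$ and
\[
\E\min\{\mu_v(zX),t\}\leq a_v+\theta t\quad\text{for all }v,\text{ all }z\in K^*\text{ and all }t\geq0.
\]
Both properties persist when $a$ or $\theta$ is increased.

\begin{lemma}\label{rules}
\begin{enumerate}
\item If $h(X)\leq M$ always, then $X$ is $(2M,0)$-sparse. If $X$ is $(a,\theta)$-sparse and $Y$ is $(a',\theta')$-sparse, then $XY$ is $(a+a',\theta+\theta')$-sparse.
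\item If $X$ is $(a,\theta)$-scattered and $Y$ is independent of $X$, then $XY$ is $(a,\theta)$-scattered.
\item Let $X$ be $(a,\theta)$-scattered with values in $(0,1)$. Then $\psi(X)$ is $(2a+2,2\theta)$-sparse. If $X$ is also $(a,\theta)$-sparse, then $\psi(X)$ is $(2a+2,2\theta)$-scattered.
\item Let $\zeta,\zeta'$ be independent and uniform on a finite set $S\subset K^*$ whose elements have height at most $M$. Then $\zeta\zeta'$ is $(4M+5,2/|S|)$-scattered.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $u\mapsto\min\{u,t\}$ is subadditive on $[0,\infty]$. Part 1 follows by taking $a_v=\E\lambda_v(X)$, and from $\lambda_v(XY)\leq\lambda_v(X)+\lambda_v(Y)$. Part 2 follows by conditioning on $Y$. The first statement of part 3 follows from (\ref{L4}). For the second, if $z\neq\pm1$, write $1/z=\psi(y)$ and use (\ref{L5}). The case $z=\pm1$ follows by continuity in $z$ with respect to $|\cdot|_v$.

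For part 4, fix $v$, $z$ and $t\geq0$. Put $U=\zeta$, $V=1/(z\zeta')$ and
\[
f(x)=\Pr(\mu_v(U/x)>t),\qquad g(y)=\Pr(\mu_v(V/y)>t).
\]
Call $x,y$ \emph{close} if $\mu_v(x/y)>t+2c_v$. By (\ref{L1}), if $y$ and $y'$ are both close to $x$, then $\mu_v(y'/y)>t$. For fixed $x$, consider the event that $V$ is close to $x$ and $g(V)\leq f(x)$. If it occurs for some value $y$ of $V$, then its probability is at most $g(y)\leq f(x)$. The same argument applies with $U$ and $V$ exchanged. Hence
\[
\Pr(\mu_v(z\zeta\zeta')>t+2c_v)\leq\E f(U)+\E g(V)=2\Pr(\mu_v(\zeta/\zeta')>t).
\]
Integration of these tail probabilities gives
\[
\E\min\{\mu_v(z\zeta\zeta'),t\}\leq2c_v+2\,\E\big[\mu_v(\zeta/\zeta');\,\zeta\neq\zeta'\big]+\frac{2t}{|S|}.
\]
By (\ref{L2}), the sum over $v$ of the first two terms on the right is at most $4M+6\log2<4M+5$.
\end{proof}

\subsection{Approximate Recovery of a Factor}

The next lemma shows that a sparse factor can be estimated from a product with a small amount of side information $F$. No constant in it depends on $K$ or on the number of places involved.

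\begin{lemma}\label{split}
Let $X,Y$ be independent and $(a,\theta)$-sparse, where $0<\theta<1$. Suppose that their values have height at most $M$, where $M>0$, and that $X$ takes at most $e^\sigma$ values. Let $s>0$. Then there are a random vector $\omega$ independent of $(X,Y)$, a function $F=F(X,\omega)$ with finitely many values, and real functions $\widehat U_v$ of $(XY,F,\omega)$ such that
\begin{gather}
H(F\mid XY,\omega)\leq1+6s+4s\theta\sigma,\label{S1}\\
\E\sum_v\big|\log|X|_v-\widehat U_v\big|\leq4a+4M\sqrt\theta+\frac{2M\sigma}{s\log(1/\theta)}.\label{S2}
\end{gather}
\end{lemma}
\begin{proof}
Let $a_v$ and $a'_v$ be the numbers in the definition of sparseness for $X$ and $Y$. Put $U_v=\log|X|_v$, $V_v=\log|Y|_v$ and $q_v=a'_v/\theta$. For $t>q_v$ we have $\Pr(|V_v|\geq t)\leq a'_v/t+\theta\leq2\theta$. Thus $\Pr(|V_v|>q_v)\leq2\theta$.

On the pairs $(v,t)$ with $t>0$, let $\nu$ be the product of the weights of the places and Lebesgue measure. Define
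\[
R=\{(v,t):2q_v<t<|U_v|\},\qquad G=\{(v,t):0<t<2|U_v+V_v|\}.
\]
The set $R$ is a function of $X$ with $\nu(R)\leq2M$, and $G$ is a function of $XY$ with $\nu(G)\leq8M$. Choose a fixed set $\Omega$ that contains all possible sets $R$ and has measure $LM/s$ for some positive integer $L$. Let $\omega=(\omega_1,\ldots,\omega_L)$ consist of independent uniform points of $\Omega$. A subset $B$ of $\Omega$ then contains $s\nu(B)/M$ of these points on average. Let $\xi_j$ be the indicator of $\omega_j\in R$, and let $F=(\xi_1,\ldots,\xi_L)$.

If $(v,t)\in R\setminus G$, then $|V_v|>t/2>q_v$. By independence, $\E\nu(R\setminus G)\leq4M\theta$. Hence, outside an event of probability at most $4s\theta$, every sample point in $R$ lies in $G$. In that case $F$ is specified by one bit for each sample point in $G$, and the expected number of such points is at most $8s$. In any case $F$ takes at most $e^\sigma$ values for given $\omega$. Therefore $H(F\mid XY,\omega)\leq\log2+8s\log2+4s\theta\sigma$, which implies (\ref{S1}).

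For $u\in\Omega$, let $\pi(u)=\Pr(u\in R\mid F,\omega)$. Draw one more point $\omega_{L+1}$, with indicator $\xi_{L+1}$. The chain rule and exchangeability give
\begin{align*}
\sigma\geq H(\xi_1,\ldots,\xi_{L+1}\mid\omega,\omega_{L+1})
&\geq(L+1)H(\xi_{L+1}\mid F,\omega,\omega_{L+1})\\
&\geq\frac{s}{M}\,\E\int_\Omega\pi\log\frac1\pi\,d\nu.
\end{align*}
Let $\Gamma=\{u\in\Omega:\pi(u)>\sqrt\theta\}$, which is a function of $(F,\omega)$. The last inequality and $\E\int_\Omega\pi\,d\nu\leq2M$ yield
\begin{equation}\label{cont}
\E\nu(R\setminus\Gamma)=\E\int_{\Omega\setminus\Gamma}\pi\,d\nu\leq\frac{2M\sigma}{s\log(1/\theta)},\qquad \E\nu(\Gamma)\leq\frac{2M}{\sqrt\theta}.
\end{equation}
Let $g_v$ and $r_v$ be the lengths of the sections at $v$ of $\Gamma$ and $R\setminus\Gamma$. Define $\widehat U_v$ as the point of $[-g_v,g_v]$ nearest to $U_v+V_v$. Comparing it with the point of that interval nearest to $U_v$, we obtain
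\begin{align*}
|U_v-\widehat U_v|&\leq\max\{|U_v|-g_v,0\}+\min\{|V_v|,2g_v\}\\
&\leq\min\{|U_v|,2q_v\}+r_v+\min\{|V_v|,2g_v\}.
\end{align*}
The first term has mean at most $a_v+2a'_v$. Since $g_v$ is independent of $Y$, the third has mean at most $a'_v+2\theta\E g_v$. Summing over $v$ and using (\ref{cont}) proves (\ref{S2}).
\end{proof}

\section{Synthetic Channels in Polar Codes}\label{sec4}

\subsection{Typical Index Sequences}

For an integer $w\geq2000$ and $j\geq0$, define
\[
t_0=w,\qquad t_{j+1}=\lfloor1.001\,t_j\rfloor,\qquad l_j=6+\lceil2\log_2(j+1)\rceil.
\]
An infinite binary sequence $\beta=\beta_1\beta_2\cdots$ is called \emph{$w$-typical} if
\begin{enumerate}
\item[(i)] for each $t\geq w$, at most $0.6t$ of its first $t$ symbols are zeros, and
\item[(ii)] for each $j\geq0$, the word $\beta_{t_j+1}\cdots\beta_{t_{j+1}}$ contains $0^{l_j}1^{l_j}$ in consecutive positions.
\end{enumerate}

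\begin{lemma}\label{typ}
There is an absolute constant $c>0$ such that a uniformly random sequence is $w$-typical with probability $1-O(e^{-cw})$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, (i) fails with probability at most $\sum_{t\geq w}e^{-t/50}$. We have $t_{j+1}-t_j\geq t_j/2000\geq1.0005^jw/2000$. So the $j$-th word in (ii) contains at least $1.0005^jw/(4000l_j)-1$ disjoint blocks of length $2l_j$. Each of them equals $0^{l_j}1^{l_j}$ with probability at least $4^{-7}(j+1)^{-4}$. The probability that none does is $O(e^{-c'(j+1)w})$ for an absolute $c'>0$. Now sum over $j$.
\end{proof}

\subsection{Growth along a Typical Sequence}

\begin{theorem}\label{growth}
There is an absolute constant $w_0$ with the following property. Let $w\geq w_0$ and let $\beta$ be $w$-typical. Let $T\subset[0,1)$ be a finite set of algebraic numbers such that
\[
0\in T,\qquad h_0:=\max_{x\in T^+}h(x)\geq5,\qquad\log|T^+|\geq8^w.
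\]
Then the sets $T_i=A_{\beta_1\cdots\beta_i}(T)$ satisfy $\log|T_i|\geq2^{i-2w}\log|T^+|$ for all $i\geq0$.
\end{theorem}
\begin{proof}
We work in $K=\mathbb{Q}(T)$. Several numerical inequalities below hold once $w_0$ exceeds an absolute constant, and we assume that it does.

For each $j$, choose $p_j$ with $t_j\leq p_j\leq t_{j+1}-2l_j$ and $\beta_{p_j+1}\cdots\beta_{p_j+2l_j}=0^{l_j}1^{l_j}$. Then
\begin{equation}\label{near}
l_j\leq0.001p_j,\qquad p_{j+1}+l_{j+1}\leq t_{j+2}\leq1.003p_j.
\end{equation}
Put $i_0=p_0+l_0\leq1.001w$ and $\Lambda=2^{-i_0}\log|T^+|$. Then $\Lambda\geq2^{i_0+1}$, and Lemma~\ref{sets} gives
\begin{equation}\label{size}
\log|T_i|\leq2^i\log|T|\leq2^{i+1}\log|T^+|\leq\Lambda^22^i.
\end{equation}

\medskip\noindent\emph{Step 1: Elements of large and of small height.}
By (\ref{hplus}) and induction, $h(x)\leq2^i(h_0+3\log2)-3\log2$ for $x\in T_i^+$. Thus
\begin{equation}\label{hall}
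\max\{h(x),h(\psi(x))\}\leq2^{i+1}h_0\quad\text{for }x\in T_i^+.
\end{equation}
Start from an element of height $h_0$ and apply $x\mapsto x^2$ or $x\mapsto x\oplus x$ according to the symbols of $\beta$. By (\ref{hplus}), this gives elements $\kappa_i\in T_i^+$ with
\begin{equation}\label{key}
h(\kappa_i)\geq2^i(h_0-3\log2)\geq2^{i-1}h_0.
\end{equation}

Since $0\in T_i$, an element can instead be left unchanged at every symbol $1$. Let $r=\lfloor p_j/10\rfloor$, let $z$ be the number of zeros in $\beta_{r+1}\cdots\beta_{p_j}$, and put
\[
S_j=\{x^{2^z}:x\in T_r^+\}\subseteq T_{p_j}^+,\qquad
S'_j=\{\psi(x^{2^{l_j}}):x\in S_j\}\subseteq\psi(T_{p_j+l_j}^+).
\]
Both sets have $|T_r^+|$ elements. By (i), (\ref{near}) and (\ref{hall}), all these elements have height at most $2^{0.71p_j}h_0$.

\medskip\noindent\emph{Step 2: A random element of $T_i$.}
Let $\mathcal I$ be the set of integers $i\geq p_0$ that lie in none of the open intervals $(p_j,p_j+l_j)$ and $(p_j+l_j,p_j+2l_j)$. For $i\in\mathcal I$, let $i'$ be the next element of $\mathcal I$. The symbols $\beta_{i+1},\ldots,\beta_{i'}$ are equal.

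We define random variables $Y_i$, $i\in\mathcal I$, with values in $\psi_{\beta_{i+1}}(T_i^+)$. Let $Y_{p_0}$ be uniform on $\{x^{2^z}:x\in T^+\}$, where $z$ is now the number of zeros in $\beta_1\cdots\beta_{p_0}$. Given the law of $Y_i$, take independent copies $Y_i^{(1)},Y_i^{(2)},\ldots$ and form
\[
\Pi_i=Q_iY_i^{(1)}\cdots Y_i^{(m_i)},\qquad
(Q_i,m_i)=\begin{cases}
(\kappa_i\zeta\zeta',\,2^{l_j}-3),&i=p_j,\\
(\zeta\zeta',\,2^{l_j}-2),&i=p_j+l_j,\\
(1,\,2),&\text{otherwise}.
\end{cases}
\]
Here $\zeta,\zeta'$ are new independent variables, uniform on $S_j$ in the first case and on $S'_j$ in the second. We call them \emph{auxiliary factors}. Set $Y_{i'}=\Pi_i$ if $\beta_{i'+1}=\beta_{i'}$, and $Y_{i'}=\psi(\Pi_i)$ otherwise. By part 3 of Lemma~\ref{sets}, $Y_{i'}$ takes values in the required set.

Thus $Y_i$ is computed by a tree. Its \emph{nodes of level $t$} are the copies of $Y_t$ and the auxiliary factors of the copies of $\Pi_t$ that occur in it. The constants $\kappa_t$ are not counted as nodes. For $i\geq i_0$, let $Z_i$ record the values of all leaves, except for the factor $Y_{p_0}^{(1)}$ in each copy of $\Pi_{p_0}$. At most $2^{i-i_0}$ leaves are unrecorded. Hence
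\begin{equation}\label{supp}
\text{given }Z_i,\text{ the variable }Y_i\text{ takes at most }\exp(\Lambda2^i)\text{ values.}
\end{equation}
Put $\rho_i=H(Y_i\mid Z_i)/(\Lambda2^i)$. Then $\rho_i\leq1$ and $\rho_{i_0}=1$. We claim that, for $i\in\mathcal I$ with $i\geq i_0$,
\begin{equation}\label{claim}
\rho_i\geq\tfrac12\quad\Longrightarrow\quad H(Y_i^{(1)}\mid\Pi_i,Z_{i'})\leq2^{-i/100}\Lambda2^i.
\end{equation}

Let us first deduce the theorem. The variable $Z_{i'}$ consists of the $m_i$ copies of $Z_i$ and the auxiliary factors in $Q_i$. If $\rho_i\geq1/2$, then (\ref{claim}) and the symmetry between the copies give
\begin{align*}
H(Y_{i'}\mid Z_{i'})&=m_iH(Y_i\mid Z_i)-H(Y_i^{(1)},\ldots,Y_i^{(m_i)}\mid\Pi_i,Z_{i'})\\
&\geq m_i(\rho_i-2^{-i/100})\Lambda2^i.
\end{align*}
So $\rho_{i'}\geq\rho_i-2^{-i/100}-(1-m_i2^{i-i'})$. All these decrements together amount to at most
\[
\sum_{i\geq w}2^{-i/100}+5\sum_{j\geq0}2^{-l_j}<\frac12.
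\]
By induction, $\rho_i\geq1/2$ and hence $\log|T_i|\geq\Lambda2^{i-1}$ for all $i\in\mathcal I$ with $i\geq i_0$. By Lemma~\ref{sets}, $2^{-i}\log|T_i|$ is nonincreasing, so this bound holds for all $i\geq0$. It implies the theorem because $i_0+1\leq2w$.

It remains to prove (\ref{claim}). Fix $i$ with $\rho_i\geq1/2$. Let $j$ satisfy $p_j+l_j\leq i\leq p_{j+1}$, and write $p=p_j$. By (\ref{near}), $p<i<i'\leq1.003p$.

\medskip\noindent\emph{Step 3: The nodes are sparse.}
The assumption $\rho_i\geq1/2$ and the monotonicity just used give $\log|T_r|\geq\Lambda2^{r-1}$ for all $r\leq i$. Let $0\leq j'\leq j$, write $q=p_{j'}$ and $l=l_{j'}$, and put
\[
a_*=2^{0.72q}h_0,\qquad\theta_*=4\exp(-\Lambda2^{q/10-2}).
\]
By Step 1 and Lemma~\ref{rules}, the auxiliary factors $\zeta,\zeta'$ of level $q$ or $q+l$ are $(a_*,\theta_*)$-sparse, and $\zeta\zeta'$ is both $(a_*,\theta_*)$-sparse and $(a_*,\theta_*)$-scattered.

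We apply Lemma~\ref{rules} repeatedly. The product $\Pi_q$ is $(a_*,\theta_*)$-scattered, so $Y_{q+l}=\psi(\Pi_q)$ is $(3a_*,3\theta_*)$-sparse. Say that a variable has \emph{cost} $B$, where $B\geq1$, if it is both sparse and scattered with parameters $(Ba_*,B\theta_*)$. Then $\Pi_{q+l}$ has cost $3\cdot2^l$. Applying $\psi$ multiplies the cost by at most $3$, and multiplying two independent copies multiplies it by at most $2$. It follows that $Y_t$ is $(8^{t-q}a_*,8^{t-q}\theta_*)$-sparse for all $t\in\mathcal I$ with $q+l\leq t\leq p_{j'+1}$. Here $8^{t-q}\leq2^{0.01q}$ by (\ref{near}).

We use this with $j'=j$. To cover $Y_p$ we also use it with $j'=j-1$, in which case $p/1.003\leq q\leq p$. If $j=0$, then $Y_p$ has height at most $2^{0.6p}h_0$, and part 1 of Lemma~\ref{rules} applies instead. Consequently, every node of level at least $p$ in the tree of $Y_i$ is $(a,\theta)$-sparse, and so is every product of at most $2^{0.003p}$ copies of $Y_i$, where
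\begin{equation}\label{par}
a=2^{0.8p}h_0,\qquad\theta=\exp(-\Lambda2^{0.07p}).
\end{equation}

\medskip\noindent\emph{Step 4: Recovery up to small height.}
Let $X=Y_i^{(1)}$ and $Y=Y_i^{(2)}\cdots Y_i^{(m_i)}$. Note that $m_i\leq2^{i'-i}\leq2^{0.003p}$. By (\ref{size}), (\ref{hall}) and Step 3, Lemma~\ref{split} applies with the parameters (\ref{par}) and
\[
M=2^{1.003p+1}h_0,\qquad\sigma=\Lambda^22^i,\qquad s=\Lambda2^{i-0.03p}.
\]
Take $\omega$ independent of the whole tree of $Y_{i'}$, and put $\mathcal G=(XY,F,\omega,Z_{i'})$. Since $Q_i$ is a function of $Z_{i'}$ and $\theta\sigma\leq1$, (\ref{S1}) gives
\begin{equation}\label{first}
H(X\mid\Pi_i,Z_{i'})=H(X\mid XY,\omega,Z_{i'})\leq1+10s+H(X\mid\mathcal G).
\end{equation}
The right side of (\ref{S2}) equals $4a+4M\sqrt\theta+2^{1-0.04p}M$, which is at most $2^{0.97p}h_0$.

Given $\mathcal G$, draw a second assignment of values to the tree of $X$, conditionally independent of the first and with the same conditional law. Denote the two values of a node $u$ by $y_u$ and $\tilde y_u$, and the second value of the root by $\widetilde X$. The two assignments have the same joint law with $\mathcal G$. They agree on all auxiliary factors, since these are recorded in $Z_{i'}$. The estimates $\widehat U_v$ are functions of $\mathcal G$, so (\ref{S2}) also holds for $\widetilde X$. Therefore
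\begin{equation}\label{small}
\E\,h(X/\widetilde X)=\frac12\,\E\sum_v\big|\log|X|_v-\log|\widetilde X|_v\big|\leq2^{0.97p}h_0.
\end{equation}

\medskip\noindent\emph{Step 5: Exact recovery.}
Write $\kappa=\kappa_p$. For a node $u$, let
\[
E_v(u)=\sum_{u'}\big(\lambda_v(y_{u'})+\lambda_v(\tilde y_{u'})+3c_v\big),
\]
where $u'$ runs over the nodes of level at least $p$ in the subtree rooted at $u$, including $u$. We show by induction that, whenever $u$ is a copy of $Y_t$ with $p+l_j\leq t\leq i$,
\begin{equation}\label{cong}
\mu_v(y_u/\tilde y_u)\geq\log|1/\kappa|_v-E_v(u).
\end{equation}

If $t=p+l_j$, then $y_u=\psi(\kappa\prod_{u'}y_{u'})$, where $u'$ runs over the children of $u$. By (\ref{L3}),
\[
\mu_v(y_u)\geq\log|1/\kappa|_v-\sum_{u'}\lambda_v(y_{u'})-c_v.
\]
The corresponding bound holds for $\tilde y_u$, and (\ref{L1}) gives (\ref{cong}).

If $t>p+l_j$, let $\Pi$ and $\widetilde\Pi$ be the two values of the product from which $u$ is obtained. Let $u_1,\ldots,u_m$ be the children of $u$ that are not auxiliary factors. The auxiliary factors cancel in $\Pi/\widetilde\Pi$, so (\ref{L1}) gives
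\[
\mu_v(\Pi/\widetilde\Pi)\geq\log|1/\kappa|_v-\max_{1\leq r\leq m}E_v(u_r)-2(m-1)c_v.
\]
The pair $(\Pi,\widetilde\Pi)$ is either $(y_u,\tilde y_u)$ or $(\psi(y_u),\psi(\tilde y_u))$. In both cases, using (\ref{L5}) in the second,
\[
\mu_v(y_u/\tilde y_u)\geq\mu_v(\Pi/\widetilde\Pi)-\lambda_v(y_u)-c_v.
\]
Since $E_v(u)\geq\max_rE_v(u_r)+\lambda_v(y_u)+3mc_v$, this proves (\ref{cong}).

Let $E_v$ be the value of $E_v(u)$ at the root, and let $\gamma_v=\log^+|1/\kappa|_v$, so that $\sum_v\gamma_v=h(\kappa)$. As $\mu_v\geq0$, (\ref{cong}) gives $\mu_v(X/\widetilde X)\geq\gamma_v-\min\{E_v,\gamma_v\}$. On the event $X\neq\widetilde X$, we may sum over $v$ and use (\ref{L2}) to get
\[
h(\kappa)\leq h(X/\widetilde X)+\log2+\sum_v\min\{E_v,\gamma_v\}.
\]
At most $2^{i-p+1}\leq2^{0.003p+1}$ nodes contribute to $E_v$, and each of them is $(a,\theta)$-sparse in both assignments. Taking expectations and using (\ref{small}), we find
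\[
h(\kappa)\Pr(X\neq\widetilde X)\leq2^{0.97p}h_0+\log2+2^{0.003p+1}\big(2a+2\theta h(\kappa)+5\big).
\]
By (\ref{key}) and (\ref{par}), it follows that $\Pr(X\neq\widetilde X)\leq2^{-0.02p}$. Conditional independence, Fano's inequality and (\ref{supp}) now give
\[
H(X\mid\mathcal G)=H(X\mid\mathcal G,\widetilde X)\leq\log2+2^{-0.02p}\Lambda2^i.
\]
Inserting this in (\ref{first}), we obtain
\[
H(X\mid\Pi_i,Z_{i'})\leq2+\big(10\cdot2^{-0.03p}+2^{-0.02p}\big)\Lambda2^i\leq2^{-i/100}\Lambda2^i.
\]
This proves (\ref{claim}), and with it the theorem.
\end{proof}

\subsection{Number of BSCs for an Arbitrary Underlying Channel}

Repeated occurrences of one fixed word bring any set into the range of Theorem~\ref{growth}.

\begin{lemma}\label{word}
There is a binary word $\tau$ with the following property. For every finite set $T\subset[0,1)$ of algebraic numbers with $T^+\neq\emptyset$, the set $A_\tau(T)$ contains $0$ and an element of height at least $5$, and
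\[
|A_\tau(T)^+|+1\geq(|T^+|+1)^8.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{typ}, we can fix $w_1\geq w_0$ and a $w_1$-typical sequence $\beta$. Let $x$ be the largest element of $A_1(T)$. Since $0\in A_1(T)$, the set $A_{11}(T)$ contains $A_1(T)$ and the larger element $x\oplus x$. So it has at least $|T^+|+1\geq2$ nonzero elements, and by Lemma~\ref{gap} one of them has height at least $\eta_0$.

Fix $m$ with $2^m\eta_0\geq5$ and $m\log2\geq8^{w_1}$. By Lemma~\ref{sets}, the set $A_{110^m}(T)$ has at least $\max\{2^m,|T^+|+1\}$ nonzero elements. It satisfies the assumptions of Theorem~\ref{growth} with $w=w_1$. Hence $\tau=110^m\beta_1\cdots\beta_{2w_1+3}$ gives the stated inequality. The presence of $0$ and, by (\ref{hplus}), of an element of height at least $5$ is preserved by $A_0$ and $A_1$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $0<\delta\leq1/2$, $k\geq1$ and $N=2^k$. Then there is a set of at least $(1-\delta)2^k$ indices $\alpha\in\{0,1\}^k$ such that, for every $\alpha$ in this set and every BIDMC $W$ with finite output alphabet and $n=n(W)\geq1$,
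\[
\tfrac12(n+1)^{\delta^CN}\leq\phi(A_\alpha(W))\leq(n+1)^{3N}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from (\ref{upper}) and $2\phi(W)\leq2n+4\leq(n+1)^3$.

Let $\ell$ be the length of $\tau$. Put $w=\lceil C_1\log(1/\delta)\rceil$ and $k_0=2^{\ell+2}\ell w$, where $C_1$ is an absolute constant. Regard $\alpha$ as the first $k$ symbols of a uniformly random infinite sequence. Write this sequence as a prefix $\alpha'$ of length $k_0$ followed by a sequence $\beta$.

Cut $\alpha'$ into blocks of length $\ell$. The number of blocks equal to $\tau$ is binomial with mean $4w$. By the Chernoff bound, it is less than $2w$ with probability at most $e^{-w/2}$. In view of Lemma~\ref{typ}, we can choose $C_1$ so that $w\geq w_0$ and the following event has probability at least $1-\delta$: at least $2w$ blocks equal $\tau$, and $\beta$ is $w$-typical. This event does not involve $W$, and we assume that it occurs. Since $k_0=O(\log(1/\delta))$, there is an absolute $C$ with $\delta^C\leq2^{-k_0}$.

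By part 4 of Lemma~\ref{sets}, it suffices to bound $|A_\alpha(T')|$ for every set $T'\subset(0,1)$ of $n$ algebraic numbers. If $k<k_0$, then $\delta^CN\leq1$, and $|A_\alpha(T')|\geq n\geq(n+1)/2$ is enough.

Let $k\geq k_0$ and $T=A_{\alpha'}(T')$. No symbol decreases the number of nonzero elements. So Lemma~\ref{word} gives $\log(|T^+|+1)\geq8^{2w}\log(n+1)$, whence
\[
\log|T^+|\geq2\cdot8^w\log(n+1)\geq8^w.
\]
Also, $T$ contains $0$ and an element of height at least $5$. Theorem~\ref{growth} now yields
\[
\log|A_\alpha(T')|\geq2^{k-k_0-2w}\log|T^+|\geq2^{k-k_0}\log(n+1)\geq\delta^CN\log(n+1).\qedhere
\]
\end{proof}

The lower bound $\varphi(\alpha)/2$ of \cite{JCTX} for the average number of outputs with a common likelihood ratio now has a counterpart from above.

\begin{corollary}
Let $\alpha$ belong to the set of indices in Theorem~\ref{main}. Let $W$ have $2n+1$ outputs, where $n=n(W)\geq1$, and let $\mathcal Y_\alpha$ be the output alphabet of $A_\alpha(W)$. Then the classes of outputs with equal likelihood ratio have average size at most $2|\mathcal Y_\alpha|^{1-\delta^C/3}$.
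\end{corollary}
\begin{proof}
We have $|\mathcal Y_\alpha|=2^{b(\alpha)}(2n+1)^N\leq(4n+2)^N\leq(n+1)^{3N}$. The number of classes is therefore at least $\phi(A_\alpha(W))\geq\frac12|\mathcal Y_\alpha|^{\delta^C/3}$.
\end{proof}

Finally, we show that the dependence on $\delta$ in Theorem~\ref{main} is optimal up to the value of $C$.

\begin{theorem}\label{sharp}
Let $N=2^k$ and $2^{-k}\leq\delta\leq1/2$. More than $\delta2^k$ indices $\alpha\in\{0,1\}^k$ have the following property. For every $n\geq1$ there is a symmetric BIDMC $W$ with $n(W)=n$ and
\[
\phi(A_\alpha(W))\leq\tfrac12(4n/\delta+2)^{\delta N}.
\]
\end{theorem}
\begin{proof}
Let $l=\lceil\log_2(1/\delta)\rceil$, so that $1\leq l\leq k$ and $2^{-l}\leq\delta<2^{1-l}$. The indices that begin with $d^l$ for some bit $d$ form a fraction $2^{1-l}$ of all indices. For such an index, take a random switching of BSCs with
\[
D(W)=\{0\}\cup\{\psi_d(2^{-t}):1\leq t\leq n\}.
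\]
For $0\leq y\leq x<1$ we have $\psi((x-y)/(1-xy))=\psi(x)/\psi(y)$. Hence (\ref{D0}) and (\ref{D1}) give
\[
D(A_{d^l}(W))\subseteq\{0\}\cup\{\psi_d(2^{-t}):1\leq t\leq2^ln\}.
\]
Applying (\ref{upper}) to the remaining $k-l$ symbols, we get $2\phi(A_\alpha(W))\leq(2^{l+1}n+2)^{N/2^l}$.
\end{proof}

\section{Conclusions}\label{sec5}

We have complemented the upper bound of \cite{JCTX} by a lower bound whose constants do not depend on the underlying channel. Outside any fixed positive fraction of the indices, $\log\phi(A_\alpha(W))$ has order $N\log(n(W)+1)$, uniformly over all finite-output channels that are not equivalent to erasure channels. For these indices, no arrangement of the crossover probabilities lets the merging of equivalent outputs reduce the exponent in (\ref{old}) by more than a constant factor.

The constant $C$ produced by the proof is very large, so the bound is not meant for practical code lengths. We have not determined the best value of $C$, or the exact least exponent for a given index. Our argument also requires runs of slowly growing length, and it leaves open the case of particular indices such as $0101\cdots01$.

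\end{document}
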